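\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}
\title{A L\"owner Theorem for the Means Defined by Generalized Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which means defined by an equation $\sum_i w_i\,d(x,y_i)=0$ can be extended to positive definite matrices without losing monotonicity. Here $d$ is a normalized $C^1$ kernel on $(0,\infty)^2$ that has the sign of $x-y$ and gives a unique root. No homogeneity is assumed. Monotone extensions exist for all weights if, and only if, $d=x-y$ or $d=(x-y)(x+P)/(y+P)$, where $P(x,y)$ is a nonnegative Pick function of two variables. An extension is then obtained as the unique solution of a Karcher-type equation. It is jointly concave, and it satisfies a data processing inequality for unital completely positive maps. As part of the proof, we show that every two-variable Pick function that is real and analytic on a rectangle is operator monotone on commuting pairs. This answers a question of Agler, McCarthy and Young for two variables and rectangular domains. For the divergence and the quasi-arithmetic mean given by a deformed exponential $\varphi$, whose inverse is $C^2$ and not affine, the criterion reduces to the operator concavity of $-(\varphi^{-1})'/(\varphi^{-1})''$.
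\end{abstract}

\section{Introduction}

Divergences and means come in pairs. The Kullback--Leibler divergence goes with the geometric mean, and Tsallis relative entropy goes with the power means. Vigelis, de Andrade and Cavalcante \cite{VAC} studied the divergence $D_\varphi(\boldsymbol p\,\|\,\boldsymbol q)=\sum_i d_\varphi(p_i,q_i)$, where $\varphi$ is a deformed exponential and
\begin{equation}\label{eq:dphi}
d_\varphi(x,y)=\frac{\varphi^{-1}(x)-\varphi^{-1}(y)}{(\varphi^{-1})'(x)} .
\end{equation}
They proved that $D_\varphi$ is jointly convex when $g=-(\varphi^{-1})'/(\varphi^{-1})''$ is concave. Their argument obtains $d_\varphi$ by differentiating a quasi-arithmetic mean with respect to its weight. In the other direction, the mean is the root $x$ of $\sum_i w_i d_\varphi(x,y_i)=0$. With other kernels in place of $d_\varphi$, this equation defines the deviation means of Dar\'oczy \cite{Daroczy}, known in statistics as M-estimators.

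In quantum information and in the averaging of covariance matrices, numbers are replaced by positive definite matrices. The formula $\varphi(\sum_i w_i\varphi^{-1}(Y_i))$ still makes sense, but it is not monotone in the matrix order, even for $\varphi=\exp$. Kubo and Ando \cite{KA} classified the monotone means of two matrices that are covariant under congruence. For several matrices, Lawson and Lim \cite{LL} proved the monotonicity of the Karcher mean, and Lim and P\'alfia \cite{LP} constructed monotone power means. P\'alfia \cite{Palfia16} unified these results through generalized Karcher equations, which are the closest precedent for our work. All these means are homogeneous, so among the quasi-arithmetic means they cover only those of the Tsallis family. The resolvent average \cite{BMW}, a shifted harmonic mean, is a known example that is not homogeneous.

In this work we remove homogeneity and find all solutions. For a kernel $d$ as defined in Section~\ref{sec:defs}, the means have monotone matrix extensions if, and only if, they are arithmetic or
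\begin{equation}\label{eq:K}
d(x,y)=(x-y)\,\frac{x+P(x,y)}{y+P(x,y)}=x-y+\frac{(x-y)^2}{y+P(x,y)}
\end{equation}
for a nonnegative Pick function $P$ of two variables (Theorem~\ref{thm:main}). Homogeneous functions $P$ give the equations of \cite{Palfia16}, and constants give the resolvent average. For a deformed exponential whose inverse is $C^2$ and not affine, the condition is that of \cite{VAC} with ``concave'' replaced by ``operator concave''. It is also necessary and sufficient for $d_\varphi$ to have a jointly convex matrix extension (Theorem~\ref{thm:phi}).

An obstacle is that L\"owner's theorem in several variables is local. Agler, McCarthy and Young \cite{AMY} showed that two-variable Pick functions are monotone along increasing paths of commuting pairs, but two comparable pairs need not be joined by such a path. They asked whether monotonicity holds globally, and proved it for rational functions on rectangles. Bickel, Pascoe and Tully-Doyle \cite{BPT}, who call this the McCarthy Champagne conjecture, treated quasi-rational functions and perspective functions. We need the statement for every two-variable Pick function on a rectangle. We know of no earlier proof, and we give one in Proposition~\ref{prop:global}.

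Section~\ref{sec:two} contains the definitions and a family of elementary matrix functions. The three results above are proved in Section~\ref{sec:properties}. Section~\ref{sec:conclusions} lists what remains open.

\section{Generalized divergences and their means}\label{sec:two}

\subsection{Definitions}\label{sec:defs}

Let $Q=(0,\infty)^2$, and let $\HH$ be the open upper half-plane. A \textit{kernel} is a $C^1$ function $d\colon Q\to\mathbb R$ such that $d(x,y)$ has the sign of $x-y$, $\partial_x d(x,x)=1$, and the equation
\begin{equation}\label{eq:scalar}
\sum_{i=1}^{l} w_i\,d(x,y_i)=0
\end{equation}
has exactly one root $x>0$, for all $y_1,\dots,y_l>0$ and all positive weights with $\sum_i w_i=1$. This root is the \textit{mean} $m(w;y_1,\dots,y_l)$. The condition on $\partial_x d$ is a normalization, since a positive factor depending only on $x$ does not change the root.

We write $m_\varepsilon(x,y)=m(1-\varepsilon,\varepsilon;x,y)$. This root is unique and lies between $x$ and $y$, so $m_\varepsilon$ is continuous. By the implicit function theorem, the tangent plane of $m_\varepsilon$ at $(1,1)$ is $(1-\varepsilon)x+\varepsilon y$, and
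\begin{equation}\label{eq:influence}
d(x,y)=\lim_{\varepsilon\downarrow0}\frac{x-m_\varepsilon(x,y)}{\varepsilon}.
\end{equation}
For $d=d_\varphi$, this is the limit used in \cite{VAC}.

Matrices are complex and of arbitrary finite size, and $X\le Y$ means that $Y-X$ is positive semidefinite. If $A=(A_1,A_2)$ is a commuting pair of positive definite matrices, then $f(A)$ is defined by simultaneous diagonalization. A function $f\colon Q\to\mathbb R$ is \textit{operator monotone} if $f(A)\le f(B)$ for all such pairs with $A_1\le B_1$ and $A_2\le B_2$. The matrices $A_i$ need not commute with the matrices $B_j$.

A \textit{matrix extension} of a function of several positive variables assigns a Hermitian matrix to each tuple of positive definite matrices of equal size, and agrees with the function on commuting tuples. An extension $\mathbf f$ is \textit{admissible} if it is nondecreasing in each argument, jointly concave, and satisfies the data processing inequality
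\[
\Phi(\mathbf f(Y_1,\dots,Y_l))\le \mathbf f(\Phi(Y_1),\dots,\Phi(Y_l))
\]
for every unital completely positive map $\Phi$ between matrix algebras. By concavity, an admissible extension is continuous.

A function $f\colon Q\to\mathbb R$ is a \textit{Pick function} if it extends holomorphically to the union of $\HH^2$ and a complex neighborhood of $Q$, with $\Im f\ge0$ on $\HH^2$. We denote by $\mathcal P$ the set of Pick functions that are nonnegative on $Q$. We denote by $\mathcal K$ the set of functions (\ref{eq:K}) with $P\in\mathcal P\cup\{\infty\}$, where $P=\infty$ gives $d=x-y$.

We also use the domain
\[
\Omega=\{(x,y)\in(\mathbb C\setminus\{0\})^2:\ |\arg x|<\pi,\ |\arg y|<\pi,\ |\arg x-\arg y|<\pi\}.
\]
It consists of the points for which $1$, $x$ and $y$ lie in an open half-plane bounded by a line through $0$. Hence $(x,y)\notin\Omega$ if, and only if, $ax+by$ is real and $\le0$ for some $a,b\ge0$, not both zero.

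\subsection{Families of pencil functions}

Let $\Gamma_0,\Gamma_1,\Gamma_2$ be positive semidefinite matrices, and let $e\ne0$ be a vector. The associated \textit{pencil function} is
\begin{equation}\label{eq:pencil}
r(x,y)=\min\{\xi^*L(x,y)\xi:\ e^*\xi=1\},\qquad L(x,y)=\Gamma_0+x\Gamma_1+y\Gamma_2 .
\end{equation}
It is nondecreasing and concave on $Q$, and
\begin{equation}\label{eq:harnack}
\min(1,x,y)\,r(1,1)\le r(x,y)\le\max(1,x,y)\,r(1,1).
\end{equation}

\begin{lem}\label{lem:pencil}
Every pencil function belongs to $\mathcal P$ and has an admissible extension. Unless it is identically zero, it extends to a holomorphic map from $\Omega$ to $\mathbb C\setminus(-\infty,0]$.
\end{lem}
\begin{IEEEproof}
If $e$ is not orthogonal to $\bigcap_j\ker\Gamma_j$, then $r=0$. Otherwise we restrict to the orthogonal complement of this subspace, so that $\sum_j\Gamma_j>0$ and $r=1/(e^*L^{-1}e)$.

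For $(x,y)\in\Omega$, choose $c\in\mathbb C$ such that $c$, $cx$ and $cy$ have positive real parts. Then $\Re(cL)>0$, so $r$ is holomorphic there and $\Re(cr)>0$. In particular, $r\notin(-\infty,0]$. On $\HH^2$ we have $\Im L\ge0$, and hence $\Im r\ge0$.

Put $\mathbf L=\Gamma_0\otimes I+\Gamma_1\otimes X+\Gamma_2\otimes Y$. The matrix $\mathbf r(X,Y)=[(e\otimes I)^*\mathbf L^{-1}(e\otimes I)]^{-1}$ extends $r$. It is the greatest Hermitian $Z$ such that $ee^*\otimes Z\le\mathbf L$. This inequality is preserved when we increase $X$ or $Y$, take convex combinations, or apply $\mathrm{id}\otimes\Phi$. Thus $\mathbf r$ is admissible.
\end{IEEEproof}

\section{Properties of the matrix extensions}\label{sec:properties}

\subsection{Operator monotonicity in two variables}

The first result describes the functions $P$ that will parameterize the means.

\begin{thm}\label{thm:loewner}
For a continuous function $f\colon Q\to[0,\infty)$, the following are equivalent:
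\begin{itemize}
\item[(i)] $f$ is operator monotone;
\item[(ii)] $f$ is a pointwise limit of pencil functions;
\item[(iii)] $f\in\mathcal P$;
\item[(iv)] $f$ has an admissible extension.
\end{itemize}
\end{thm}

The passage from operator monotonicity to linear pencils and matrix extensions is due to P\'alfia \cite{Palfia22}. We prove it in the form needed later. The new implication is (iii)$\Rightarrow$(i).

\begin{lem}\label{lem:support}
Let $f\colon Q\to[0,\infty)$ be continuous and operator monotone, and let $t_1,\dots,t_N\in Q$. Denote by $e_1,\dots,e_N$ the standard basis of $\mathbb C^N$, and put $e=\sum_ie_i$. There is a pencil $L$ as in (\ref{eq:pencil}) such that
\begin{equation}\label{eq:support}
L(s)\ge f(s)ee^*\quad\text{for all }s\in Q,\qquad L(t_i)e_i=f(t_i)e\quad\text{for all }i.
\end{equation}
If $(t_i)$ is a dense sequence in $Q$, the resulting pencil functions converge pointwise to $f$ as $N\to\infty$.
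\end{lem}
\begin{IEEEproof}
Let $X_j$ be the diagonal matrix formed by the $j$-th coordinates of the points $t_i$. Consider finite families of points $s_k=(s_{k1},s_{k2})\in Q$ and matrices $Z_k\ge0$ such that
\begin{equation}\label{eq:constraints}
\sum_kZ_k\le I,\qquad \sum_ks_{kj}Z_k\le X_j\quad(j=1,2).
\end{equation}
We claim that $\sum_kf(s_k)Z_k\le f(X_1,X_2)$. Add to the family the matrix $Z_0=I-\sum_kZ_k$, at the point $s_0=(\delta,\delta)$. Then $V\xi=(Z_k^{1/2}\xi)_k$ is an isometry, and $S_j=\bigoplus_ks_{kj}I$ satisfies $V^*S_jV\le X_j+\delta I$. For large $\lambda$, it follows that
\[
S_j\le V(X_j+2\delta I)V^*+\lambda(I-VV^*),\qquad j=1,2.
\]
Both sides are commuting pairs. Applying $f$ and compressing by $V$, we get $\sum_kf(s_k)Z_k\le f(X_1+2\delta I,X_2+2\delta I)$. The claim follows as $\delta\downarrow0$.

Thus the linear functional $\sum_kf(s_k)e^*Z_ke$ is at most $\sum_if(t_i)$ under (\ref{eq:constraints}). The families form a convex cone of matrix-valued measures, and the zero measure satisfies (\ref{eq:constraints}) strictly. By Lagrange duality, there are $\Gamma_0,\Gamma_1,\Gamma_2\ge0$ such that, for all families,
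\[
\sum_k\Tr\bigl[(f(s_k)ee^*-L(s_k))Z_k\bigr]+\sum_ie_i^*L(t_i)e_i\le\sum_if(t_i).
\]
Scaling a single $Z_k$ gives $L(s)\ge f(s)ee^*$. The zero measure gives $\sum_ie_i^*(L(t_i)-f(t_i)ee^*)e_i\le0$. Each term is nonnegative, so each vanishes, and (\ref{eq:support}) holds.

Finally, $f(s)\le r(s)\le r(t_i)=f(t_i)$ whenever $s\le t_i$ in both coordinates. The convergence follows from the continuity of $f$.
\end{IEEEproof}

\begin{lem}\label{lem:regular}
Every Pick function is a pointwise limit on $Q$ of Pick functions $f$ with the following properties. The function $f$ is bounded and holomorphic on $\Omega$. As a function of $|x|,|y|>0$, $\arg x$ and $\arg y$, it extends continuously to the closed hexagon $|\arg x|,|\arg y|,|\arg x-\arg y|\le\pi$. Moreover, $\Im f\ge0$ when both arguments lie in $[0,\pi]$, and $\Im f\le0$ when both lie in $[-\pi,0]$.
\end{lem}
\begin{IEEEproof}
Let $f_0$ be a Pick function. In the coordinates $(\log x,\log y)$, it is holomorphic near $\mathbb R^2$ and on the tube $\mathbb R^2+i(0,\pi)^2$. By reflection, it is also holomorphic on the opposite tube. The edge-of-the-wedge theorem \cite{Rudin} extends it to a neighborhood of each real point, and this neighborhood depends only on the two wedges. By translation invariance, $f_0$ is holomorphic on the tube over a small disc centered at $0$. Bochner's theorem \cite[Theorem~2.5.10]{Hormander} states that a function holomorphic on a connected tube extends to its convex hull. Here the convex hull corresponds to $\Omega$.

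For $0<\delta<1/2$, let $\chi(z)=\delta+(\delta+z^{\delta-1})^{-1}$. For $|\arg z|\le\pi$, the modulus of $\chi(z)$ is bounded away from $0$ and $\infty$, and its argument lies between $0$ and $(1-\delta)\arg z$. Hence $(\chi(x),\chi(y))$ stays in a compact subset of $\Omega$ over the closed hexagon. The function $f(x,y)=f_0(\chi(x),\chi(y))$ has the stated properties, and it tends to $f_0$ on $Q$ as $\delta\downarrow0$.
\end{IEEEproof}

The next proof integrates over a determinantal curve attached to two commuting pairs. Curves of this kind are familiar from the theory of commuting nonselfadjoint operators \cite{LKMV}.

\begin{prop}\label{prop:global}
Every Pick function $f\colon Q\to\mathbb R$ is operator monotone.
\end{prop}
\begin{IEEEproof}
We may assume that $f$ has the properties in Lemma~\ref{lem:regular}. Let $A$ and $B$ be commuting pairs of positive definite $n\times n$ matrices. By continuity, it suffices to treat the case in which $\sigma_j=B_j-A_j>0$ for $j=1,2$.

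We may also assume that the eigenvalues of $R=\sigma_1^{-1}\sigma_2$, which are positive, are simple. Indeed, parameterize $A$ and $B$ by two unitary matrices and the joint eigenvalues. The discriminant of $\det(\lambda\sigma_1-\sigma_2)$ is real analytic on this connected parameter space. Diagonal pairs show that it is not identically zero, so it is nonzero on a dense set.

Define
\begin{gather}
T(x)=A_2+(x-A_1)R=B_2+(x-B_1)R,\label{eq:T}\\
\alpha_j(z)=(z-B_j)^{-1}-(z-A_j)^{-1}=(z-B_j)^{-1}\sigma_j(z-A_j)^{-1}.\notag
\end{gather}
We have $\alpha_j(z)>0$ for $z\le0$. By (\ref{eq:T}), $\alpha_1(x)T(x)=(x-B_1)^{-1}B_2-(x-A_1)^{-1}A_2$, which is Hermitian for real $x$. Therefore
\begin{equation}\label{eq:sym}
\alpha_1(x)T(x)=T(x)^*\alpha_1(x)\qquad\text{for real }x.
\end{equation}
If $T(x)h=yh$ with $h\ne0$, and $k=Rh$, then (\ref{eq:T}) gives
\begin{equation}\label{eq:hk}
(y-C_2)h=(x-C_1)k\qquad\text{for }C=A\text{ and }C=B.
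\end{equation}
Call a real $x$ \textit{exceptional} if it is $0$, or an eigenvalue of $A_1$ or $B_1$, or if $T(x)$ is singular or has a multiple eigenvalue. Since $T(x)/x\to R$ at infinity, there are finitely many exceptional points.

\textit{Step 1. If $y$ is an eigenvalue of $T(x)$ and $(x,y)\notin\Omega$, then $x$ and $y$ are real.} Choose $a,b\ge0$, not both zero, with $s=ax+by\le0$. Put $C_s=aC_1+bC_2$ and $p=ah+bk$. From (\ref{eq:hk}) we obtain
\[
h=(s-C_s)^{-1}(x-C_1)p,\qquad k=(s-C_s)^{-1}(y-C_2)p .
\]
In particular $p\neq0$, and $\Im(p^*h)=(\Im x)\,p^*(s-C_s)^{-1}p$ for both $C=A$ and $C=B$. As $(s-B_s)^{-1}-(s-A_s)^{-1}>0$, this forces $\Im x=0$. The same argument with $p^*k$ gives $\Im y=0$.

\textit{Step 2. The real branches.} For a simple eigenvalue $y=y(x)$ with spectral projection $\Pi$, put $W=\alpha_1(x)\Pi$. Suppose that $x$ is real and not exceptional, and that $y$ is real. By (\ref{eq:sym}), $h^*\alpha_1$ is a left eigenvector. Hence $h^*\alpha_1h\ne0$ and
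\[
W=\frac{\alpha_1hh^*\alpha_1}{h^*\alpha_1h},\qquad y'=\frac{h^*\alpha_1k}{h^*\alpha_1h}.
\]
If $y\le0$, then (\ref{eq:hk}) gives $\alpha_1(x)h=\alpha_2(y)k$. Thus $h^*\alpha_1k=k^*\alpha_2k>0$, so that $y'\ne0$ and $W/y'=\alpha_2kk^*\alpha_2/(k^*\alpha_2k)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W}
0\le W\le\alpha_1(x)\quad\text{if }x\le0,\qquad\quad 0\le W/y'\le\alpha_2(y)\quad\text{if }y\le0 .
\end{equation}

\textit{Step 3. An auxiliary function.} By Step 1, the holomorphic functional calculus defines a holomorphic matrix function
\[
G(x)=\alpha_1(x)\,f(x,T(x)),\qquad x\in\HH .
\]
Where the eigenvalues are simple, $G=\sum_if(x,y_i)W_i$. For large $|x|$ the spectral projections are bounded, and so $G(x)=O(|x|^{-2})$.

Fix a real $x_0$. Call an eigenvalue $y_0$ of $T(x_0)$ \textit{inner} if $(x_0,y_0)\in\Omega$, and \textit{outer} otherwise. Near $x_0$, the eigenvalues issuing from inner ones contribute a term $\alpha_1(x)\Psi(x)$ to $G$. Here
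\[
\Psi(x)=\frac1{2\pi i}\oint f(x,y)\,(y-T(x))^{-1}dy,
\]
taken around the inner eigenvalues, is holomorphic in a full neighborhood of $x_0$. For $C=A,B$, let $E_C$ be the projection onto $\ker(x_0-C_1)$. By (\ref{eq:T}), $E_CT(x_0)=C_2E_C$. Hence the eigenvalues of $C_2$ on the range of $E_C$ are inner eigenvalues of $T(x_0)$, and $E_C\Psi(x_0)=f(C)E_C$. Thus $\alpha_1\Psi$ has at most a simple pole at $x_0$, with residue $f(B)E_B-f(A)E_A$.

Now take a branch issuing from an outer eigenvalue $y_0$. By Step 1, $y_0$ is real, and $x_0\le0$ or $y_0\le0$. For some $\nu\le n$, the substitution $x=x_0+\tau^\nu$ makes $y$ holomorphic and $W$ meromorphic at $\tau=0$ \cite[Ch.~II, \S1]{Kato}. We show that $W\,dx/d\tau$ has no pole.

If $x_0\le0$, let $\tau\to0$ with $x<x_0$. Then $y$ is real by Step 1, and $W$ is bounded by (\ref{eq:W}), so $W$ has no pole. If $y_0\le0$, note that $y(\tau)$ is not constant, because $\det(T(x)-y_0)$ is a nonzero polynomial in $x$. So we can let $\tau\to0$ with $y<y_0$. Then $x$ is real by Step 1, and $W\,dx/dy$ is bounded by (\ref{eq:W}). Hence $W\,dx/dy$ has no pole, and neither has $W\,dx/d\tau$.

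Since $f$ is bounded, we conclude that, for $x\in\HH$ near $x_0$,
\begin{equation}\label{eq:local}
G(x)=\frac{f(B)E_B-f(A)E_A}{x-x_0}+O\bigl(|x-x_0|^{-1+1/n}\bigr).
\end{equation}

\textit{Step 4. Boundary values.} Let $x$ be real and not exceptional. We check that $G$ extends continuously to $x$, with $\Im G=(G-G^*)/2i\ge0$.

If $x<0$, then every $y_i$ is real and $W_i\ge0$. The limiting argument of $x$ is $\pi$. Since the approach is within $\Omega$, the limiting argument of $y_i$ is $0$ or $\pi$. Thus $\Im f(x,y_i)\ge0$.

If $x>0$, the inner term $\alpha_1\Psi$ is Hermitian, by (\ref{eq:sym}) and the identity $f(x,\bar y)=\overline{f(x,y)}$. Each outer eigenvalue $y_i$ is negative. Its limiting argument is $\pi$ if $y_i'>0$, and $-\pi$ if $y_i'<0$. Hence $y_i'\,\Im f(x,y_i)\ge0$, and (\ref{eq:W}) gives $\Im f(x,y_i)\,W_i\ge0$.

Finally, apply Cauchy's theorem to $G$ in $\HH$, with small semicircles around the exceptional points. The residues in (\ref{eq:local}) add up to $f(B)-f(A)$. Taking imaginary parts and shrinking the semicircles, we obtain
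\[
f(B)-f(A)=\frac1\pi\int_{\mathbb R}\Im G(x+i0)\,dx\ \ge0 ,
\]
where the exceptional points are omitted from the integral.
\end{IEEEproof}

\begin{rem}
The proposition holds with $Q$ replaced by any product of two open intervals. Since spectra are compact, the intervals can be taken bounded. A real M\"obius map carries each of them onto $(0,\infty)$, preserves $\HH$, and preserves the matrix order in both directions.
\end{rem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:loewner}]
Lemma~\ref{lem:support} gives (i)$\Rightarrow$(ii), Proposition~\ref{prop:global} gives (iii)$\Rightarrow$(i), and (iv)$\Rightarrow$(i) is immediate.

Assume (ii), with $r_k\to f$. By Lemma~\ref{lem:pencil} and Montel's theorem, a subsequence converges locally uniformly on $\Omega$. This gives (iii). Moreover, $0\le\mathbf r_k(X,Y)\le r_k(\lambda,\lambda)I$ whenever $X,Y\le\lambda I$. So the admissible extensions $\mathbf r_k$ converge pointwise along a fixed free ultrafilter. Their limit is an admissible extension of $f$, which gives (iv).
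\end{IEEEproof}

\subsection{Monotone matrix means}

We can now state the classification.

\begin{thm}\label{thm:main}
For a kernel $d$ with mean $m$, the following are equivalent:
\begin{itemize}
\item[(i)] $m_\varepsilon$ is operator monotone for every $\varepsilon\in(0,1)$;
\item[(ii)] $d\in\mathcal K$;
\item[(iii)] for every weight vector $w$, the mean $m(w;\cdot)$ has a matrix extension that is nondecreasing in each argument;
\item[(iv)] for every weight vector $w$, the mean $m(w;\cdot)$ has an admissible extension.
\end{itemize}
Every function in $\mathcal K$ is a kernel. The means satisfying these conditions are in one-to-one correspondence with $\mathcal P\cup\{\infty\}$.
\end{thm}

Necessity rests on two lemmas, and sufficiency on a matrix version of equation (\ref{eq:scalar}).

\begin{lem}\label{lem:K}
The set $\mathcal K$ is convex, and closed under pointwise limits of sequences.
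\end{lem}
\begin{IEEEproof}
Write $d=x-y+(x-y)^2S$, with $S=1/(y+P)$. On $Q$ we have $0\le S\le1/y$. On $\HH^2$, the condition $\Im P\ge0$ says that $S$ lies in the disc $-\Im S\ge|S|^2\Im y$. Both conditions are convex. If $P\ne\infty$, then $S$ is positive on $Q$ and has negative imaginary part on $\HH^2$. So a convex combination of such functions $S$ is either zero or of the form $1/(y+P)$ with $P\in\mathcal P$.

Suppose that $d_k\to d$, with parameters $P_k$. By Theorem~\ref{thm:loewner}, each finite $P_k$ is concave and satisfies (\ref{eq:harnack}). Hence a subsequence either tends to $\infty$ everywhere, or converges locally uniformly to a nonnegative operator monotone function. In the second case the limit is in $\mathcal P$, by the same theorem. In both cases $d\in\mathcal K$.
\end{IEEEproof}

\begin{lem}\label{lem:necessity}
If $m_\varepsilon$ is operator monotone, then $(x-m_\varepsilon(x,y))/\varepsilon$ belongs to $\mathcal K$.
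\end{lem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:support} to $m_\varepsilon$, with $t_1=(1,1)$. The affine function $e_1^*L(x,y)e_1$ lies above $m_\varepsilon$ and touches it at $(1,1)$. It is therefore the tangent plane $(1-\varepsilon)x+\varepsilon y$. In particular, $\Gamma_0e_1=0$ and $e_1^*\Gamma_2e_1=\varepsilon$.

Put $\eta=\Gamma_2e_1$. Since $L(1,1)e_1=e$, we have $L(x,y)e_1=xe+(y-x)\eta$. By the Cauchy--Schwarz inequality, $\Gamma_2-\eta\eta^*/\varepsilon\ge0$. So $\widetilde L=L-y\eta\eta^*/\varepsilon$ is again a pencil with positive semidefinite coefficients. For $\zeta\perp e$ and $c=\eta^*\zeta$,
\[
(e_1+\zeta)^*L(e_1+\zeta)=(1-\varepsilon)x+\varepsilon y+2(y-x)\Re c+\frac{y|c|^2}{\varepsilon}+\zeta^*\widetilde L\zeta .
\]
Let $P=\varepsilon\min\{\zeta^*\widetilde L\zeta:\ \zeta\perp e,\ \eta^*\zeta=1\}$. This is a pencil function on $e^\perp$, or $\infty$ if no such $\zeta$ exists. Minimizing first over $\zeta$ with $c$ fixed, and then over $c$, we find
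\[
r(x,y)=(1-\varepsilon)x+\varepsilon y-\varepsilon\,\frac{(x-y)^2}{y+P(x,y)} .
\]
Thus $(x-r)/\varepsilon\in\mathcal K$. We let $r\to m_\varepsilon$ as in Lemma~\ref{lem:support}, and apply Lemma~\ref{lem:K}.
\end{IEEEproof}

\begin{prop}\label{prop:equation}
Let $d$ be given by (\ref{eq:K}) with $P\in\mathcal P$, and let $\mathbf P$ be any admissible extension of $P$. Define
\begin{equation}\label{eq:dmatrix}
\mathbf d(X,Y)=X-Y+(X-Y)\bigl(Y+\mathbf P(X,Y)\bigr)^{-1}(X-Y).
\end{equation}
\begin{itemize}
\item[(a)] The extension $\mathbf d$ of $d$ is jointly convex and nonincreasing in $Y$. For unital completely positive $\Phi$, it satisfies $\mathbf d(\Phi(X),\Phi(Y))\le\Phi(\mathbf d(X,Y))$.
\item[(b)] For positive definite $Y_1,\dots,Y_l$ and any weight vector $w$, the equation
\begin{equation}\label{eq:karcher}
\sum_{i=1}^l w_i\,\mathbf d(X,Y_i)=0
\end{equation}
has a unique positive definite solution $X=\mathbf m(w;Y_1,\dots,Y_l)$.
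\item[(c)] The function $d$ is a kernel, and $\mathbf m(w;\cdot)$ is an admissible extension of its mean. It is invariant under permutations of the pairs $(w_i,Y_i)$, and
\[
\Bigl(\sum_iw_iY_i^{-1}\Bigr)^{-1}\le\mathbf m(w;Y_1,\dots,Y_l)\le\sum_iw_iY_i .
\]
\end{itemize}
\end{prop}
\begin{IEEEproof}
(a) We have $\mathbf P\ge0$, by comparison with small multiples of $(I,I)$. Put $\Delta=X-Y$ and $S=Y+\mathbf P(X,Y)$. Completing the square shows that, for every square matrix $C$,
\[
\mathbf d(X,Y)\ge(I+C)^*(X-Y)(I+C)-C^*\bigl(X+\mathbf P(X,Y)\bigr)C,
\]
with equality for $C=S^{-1}\Delta$. For fixed $C$, the right-hand side is jointly convex and nonincreasing in $Y$. Hence so is $\mathbf d$.

Applying $\Phi$ to the entries of $\left(\begin{smallmatrix}S&\Delta\\ \Delta&\Delta S^{-1}\Delta\end{smallmatrix}\right)\ge0$ gives $\Phi(\Delta S^{-1}\Delta)\ge\Phi(\Delta)\Phi(S)^{-1}\Phi(\Delta)$. Since $\Phi(S)\le\Phi(Y)+\mathbf P(\Phi(X),\Phi(Y))$, the last assertion of (a) follows.

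(b) Let $\mathbf F(X)$ be the left-hand side of (\ref{eq:karcher}). We first note that
\begin{equation}\label{eq:touch}
X\le Z\ \text{ and }\ X\xi=Z\xi\qquad\Longrightarrow\qquad \xi^*\mathbf F(Z)\xi\le\xi^*\mathbf F(X)\xi .
\end{equation}
Indeed, $(X-Y_i)\xi=(Z-Y_i)\xi$ and $\mathbf P(X,Y_i)\le\mathbf P(Z,Y_i)$, so (\ref{eq:touch}) follows from (\ref{eq:dmatrix}). Next, choose $0<a<b$ with $aI<Y_i<bI$ for all $i$. As $d(x,y)$ has the sign of $x-y$, we have $\mathbf F(aI)<0<\mathbf F(bI)$.

\textit{Existence.} Let $\kappa(t)=\min(b,\max(a,t))$. By Brouwer's theorem, the map $X\mapsto\kappa(X-\mathbf F(X))$ has a fixed point $X$ in the compact convex set $\{aI\le X\le bI\}$. Let $\xi$ be a unit eigenvector of $X-\mathbf F(X)$, with eigenvalue $t$. If $t\le a$, then $X\xi=a\xi$ and $\xi^*\mathbf F(X)\xi=a-t\ge0$. This contradicts (\ref{eq:touch}) for the pair $aI\le X$. If $t\ge b$, then $X\xi=b\xi$ and $\xi^*\mathbf F(X)\xi\le0$. This contradicts (\ref{eq:touch}) for the pair $X\le bI$. So all the eigenvalues lie in $(a,b)$, and $\mathbf F(X)=0$.

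\textit{Uniqueness.} We prove the comparison principle
\begin{equation}\label{eq:comparison}
\mathbf F(X)\le0\le\mathbf F(Z)\qquad\Longrightarrow\qquad X\le Z .
\end{equation}
Decrease $a$ so that $aI<Z$. If $X\le Z$ fails, there is a largest $\lambda\in(0,1)$ such that $X_\lambda=(1-\lambda)aI+\lambda X\le Z$. Then $X_\lambda\xi=Z\xi$ for some $\xi\ne0$. By convexity, $\mathbf F(X_\lambda)\le(1-\lambda)\mathbf F(aI)<0$. Now (\ref{eq:touch}) gives $\xi^*\mathbf F(Z)\xi<0$, a contradiction.

(c) Part (b) for matrices of size one shows that (\ref{eq:scalar}) has a unique root. The other conditions on a kernel are visible in (\ref{eq:K}). If the $Y_i$ commute, the scalar mean applied to their joint eigenvalues solves (\ref{eq:karcher}), so $\mathbf m$ extends $m$.

By (a), the inequality $\sum_iw_i\mathbf d(X,Y_i)\le0$ is preserved when we increase the $Y_i$, take convex combinations of tuples $(X,Y_1,\dots,Y_l)$, or apply $\Phi$. Together with (\ref{eq:comparison}), this proves admissibility. Permutation invariance follows from uniqueness. The two bounds follow from (\ref{eq:comparison}) and the inequalities $X-Y\le\mathbf d(X,Y)\le XY^{-1}X-X$.
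\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(i) are immediate. Lemmas~\ref{lem:necessity} and~\ref{lem:K}, with (\ref{eq:influence}), give (i)$\Rightarrow$(ii).

If $P=\infty$, the arithmetic mean satisfies (iv). If $P\in\mathcal P$, Theorem~\ref{thm:loewner} provides an admissible $\mathbf P$, and Proposition~\ref{prop:equation} gives (iv). That proposition also shows that the members of $\mathcal K$ are kernels. Finally, the mean determines $d$ by (\ref{eq:influence}), and $d$ determines $P$ by (\ref{eq:K}) and continuity.
\end{IEEEproof}

\begin{rem}
If $P$ is homogeneous of degree one, we can take for $\mathbf P$ the Kubo--Ando connection $X^{1/2}P(1,X^{-1/2}YX^{-1/2})X^{1/2}$. Then (\ref{eq:karcher}) is equivalent to $\sum_iw_i\,d(1,X^{-1/2}Y_iX^{-1/2})=0$. This is the generalized Karcher equation of \cite{Palfia16}, which includes the means of \cite{LL,LP}.
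\end{rem}

\subsection{Deformed exponentials}

For the kernel (\ref{eq:dphi}), the two-variable criterion reduces to a condition on one function of one variable. Throughout this subsection, $u=\varphi^{-1}$ is a $C^2$ function on $(0,\infty)$ that is not affine and satisfies $u'>0$.

\begin{thm}\label{thm:phi}
The following are equivalent:
\begin{itemize}
\item[(i)] for all weights, the quasi-arithmetic mean $\varphi(\sum_iw_i\varphi^{-1}(y_i))$ has a matrix extension that is nondecreasing in each argument;
\item[(ii)] $d_\varphi$ has a jointly convex matrix extension;
\item[(iii)] $u''<0$, and the function $g=-u'/u''$ is operator concave and satisfies $g(x)\ge x/2$.
\end{itemize}
If $u$ is unbounded above, as it is for every deformed exponential in the sense of \cite{VAC}, the inequality $g(x)\ge x/2$ can be omitted.
\end{thm}

We use standard facts about functions on $(0,\infty)$; see \cite[Ch.~V]{Bhatia} and \cite{SSV}. An operator monotone function is operator concave, and its derivative has the form $c+\int(x+t)^{-2}d\nu(t)$. An operator concave function that is bounded below near $\infty$ is operator monotone. The reciprocal of a positive operator monotone function has the form $c+\int(x+t)^{-1}d\mu(t)$. In both formulas $c\ge0$, and the measure is a positive measure on $[0,\infty)$.

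\begin{lem}\label{lem:dirichlet}
If condition (iii) holds, then $d_\varphi\in\mathcal K$.
\end{lem}
\begin{IEEEproof}
The function $g$ is operator monotone, and $x/g(x)\le2$. Hence $1/g(x)=\int(x+t)^{-1}d\mu(t)$, where $\mu$ has total mass at most $2$. Integration gives
\[
d_\varphi(x,y)=\int_y^x\frac{u'(s)}{u'(x)}\,ds,\qquad
\frac{u'(s)}{u'(x)}=\exp\Bigl(-\int\log\frac{s+t}{x+t}\,d\mu(t)\Bigr).
\]
By weak approximation and Lemma~\ref{lem:K}, we may assume that $\mu=\sum_{j=1}^N\mu_j\delta_{t_j}$.

Put $\mu_0=2-\sum_{j\ge1}\mu_j$. Let $(\theta_0,\dots,\theta_N)$ have the Dirichlet distribution with parameters $(\mu_0,\dots,\mu_N)$, where $\theta_0=0$ if $\mu_0=0$. The classical Dirichlet average \cite{Carlson} states that
\[
\prod_{j=0}^Na_j^{-\mu_j}=\mathbb E\Bigl(\sum_{j=0}^N\theta_ja_j\Bigr)^{-2}\qquad\text{for }a_j>0 .
\]
Take $a_0=1$ and $a_j=(s+t_j)/(x+t_j)$, and write $\gamma(x)=\sum_{j\ge1}\theta_j/(x+t_j)$. Then $u'(s)/u'(x)=\mathbb E(1+(s-x)\gamma(x))^{-2}$. Integrating in $s$, we get
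\begin{equation}\label{eq:dirichlet}
d_\varphi(x,y)=x-y+\mathbb E\,\frac{(x-y)^2}{y+P_\theta(x)},\qquad P_\theta(x)=\frac1{\gamma(x)}-x .
\end{equation}

We have $P_\theta\ge0$ on $(0,\infty)$, because $\gamma(x)\le1/x$. For $x\in\HH$, the Cauchy--Schwarz inequality gives
\[
-\Im\gamma(x)=\Im x\sum_{j\ge1}\frac{\theta_j}{|x+t_j|^2}\ge|\gamma(x)|^2\,\Im x ,
\]
that is, $\Im P_\theta\ge0$. So $P_\theta\in\mathcal P$, or $P_\theta=\infty$ when $\gamma=0$. The integrand in (\ref{eq:dirichlet}) is continuous in $\theta$. Hence $d_\varphi$ is a pointwise limit of convex combinations of members of $\mathcal K$, and Lemma~\ref{lem:K} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:phi}]
Lemma~\ref{lem:dirichlet} and Theorem~\ref{thm:main} give (iii)$\Rightarrow$(i). Theorem~\ref{thm:main} and Proposition~\ref{prop:equation}(a) give (i)$\Rightarrow$(ii).

Assume (ii). Restricting to the commuting pairs $(I,Y)$, we see that $u$ is operator concave. Being increasing, it is operator monotone. As $u$ is not affine, the representation of $u'$ gives $0<-u''/u'\le2/x$. Restricting to the commuting pairs $(X,X+\varepsilon I)$, we see that
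\[
\frac1{g(x)}=\lim_{\varepsilon\downarrow0}\frac{2\,[\,d_\varphi(x,x+\varepsilon)+\varepsilon\,]}{\varepsilon^2}
\]
is operator convex. Thus $-1/g$ is operator concave and bounded below near $\infty$, hence operator monotone. Then $g$ is operator monotone, and therefore operator concave. This proves (iii).

For the last assertion, note that $g(x)/x$ is nonincreasing when $g$ is positive and concave. If its limit at $\infty$ were less than $1$, then $u'(x)=O(x^{-1-\delta})$ for some $\delta>0$, and $u$ would be bounded above. Hence $g(x)\ge x$ when $u$ is unbounded above.
\end{IEEEproof}

\begin{rem}
For the Tsallis logarithm $\ln_q$ with $q>0$, we have $g(x)=x/q$, and we recover the known range $q\le2$ of the matrix power means. Every nonzero measure $\mu$ of mass at most $2$ gives a further solution. Two examples are
\[
u(x)=\operatorname{arcosh}(1+x),\quad\mu=\tfrac12(\delta_0+\delta_2),\qquad\text{and}\qquad u(x)=\log\frac{x}{1+x},\quad\mu=\delta_0+\delta_1 .
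\]
For the Kaniadakis logarithm $u(x)=(x^\kappa-x^{-\kappa})/2\kappa$ with $0<\kappa<1$, the ratio $g(x)/x$ is strictly increasing, so (i) fails. The function $g(x)=x+1-e^{-x}$ meets the scalar criterion of \cite{VAC} but is not operator concave, so (i) fails for it as well.
\end{rem}

\begin{rem}
Under condition (iii), $\Tr\mathbf d(\rho,\sigma)$ is a jointly convex extension of $D_\varphi$ to positive definite density matrices, and it does not increase under unital quantum channels. The more direct extension $\Tr[u'(\rho)^{-1}(u(\rho)-u(\sigma))]$ is also jointly convex. To see this, follow Effros \cite{Effros}: apply Proposition~\ref{prop:equation}(a) to left multiplication by $\rho$ and right multiplication by $\sigma$, which commute, and evaluate the quadratic form at the identity matrix.
\end{rem}

\section{Conclusions}\label{sec:conclusions}

We classified the means defined by $C^1$ kernels on $(0,\infty)^2$ that have monotone matrix extensions for all weights. Apart from the arithmetic mean, they correspond to the nonnegative Pick functions of two variables. Each has a jointly concave extension that solves a Karcher-type equation. For the generalized divergence $D_\varphi$, the function $g$ of \cite{VAC} decides both the monotonicity of the matrix means and the joint convexity of the matrix kernel.

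Several questions are not settled here. The matrix mean is unique once $\mathbf P$ is chosen, but we have not determined how it depends on this choice. Our data processing inequalities require unital completely positive maps. Proposition~\ref{prop:global} covers two variables and rectangles, and it does not address the question of \cite{AMY} for more variables or for other convex domains.

\end{document}
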